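# A short convergence proof for the subgradient extragradient method with eventually increasing stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh, Thuong and Vinh proved that their inertial subgradient extragradient method converges weakly for equilibrium problems in real Hilbert spaces. They assume that a solution exists and that the bifunction is pseudomonotone, weakly upper semicontinuous in its first variable, convex and lower semicontinuous in its second, and of Lipschitz type on the whole space. We give a short proof of this theorem, with the same hypotheses and parameter range. A count shows that the stepsize is cut only finitely often. After the last cut, one inequality with a constant coefficient both controls the distance to the solutions and identifies the weak cluster points. Convergence of the stepsizes is not needed. The same lemmas yield their strong convergence theorem for the viscosity variant.

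**Keywords** Equilibrium problem · Subgradient extragradient method · Adaptive stepsize · Inertial method · Pseudomonotone bifunction

**Mathematics Subject Classification (2020)** 47J25 · 65K15 · 90C33

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex. We fix $f:\mathcal H\times\mathcal H\to\mathbb R\cup\{+\infty\}$ with $C\subset\operatorname{int}(\operatorname{dom}f(x,\cdot))$ for all $x\in\mathcal H$, and consider the equilibrium problem

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge 0\quad\forall y\in C. \tag{1}$$

Its solution set is written $\mathrm{Sol}(f,C)$. Our hypotheses are taken from [1]:

(C1) for $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$ (pseudomonotonicity);

(C2) for $y\in C$, the function $f(\cdot,y)$ is weakly upper semicontinuous on $C$;

(C3) for $x\in\mathcal H$, the function $f(x,\cdot)$ is convex and lower semicontinuous;

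(C4) for some $c_1,c_2>0$ and all $x,y,z\in\mathcal H$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2;$$

(C5) $\mathrm{Sol}(f,C)\ne\emptyset$.

Taking $x=y=z$ in (C4) gives $f(x,x)\ge0$ on $C$. A sixth condition in [1], a constraint qualification, already follows from (C3) and the assumption on the domains.

Problem (1) includes variational inequalities and Nash equilibrium problems [3, 8]. Quoc, Muu and Hien [13] adapted the extragradient method to it, and Vinh and Muu [16] added inertia. Yang and Liu [18] used the half-space step of Censor, Gibali and Reich [4] with stepsizes $\lambda_k$ that require no knowledge of $c_1,c_2$ but can never grow. Building on [5, 6], Anh, Thuong and Vinh [1] introduced a rule under which the stepsizes eventually increase. Their main result, [1, Theorem 3.1], is the weak convergence of the resulting method.

Their proof rests on a descent estimate with the variable coefficient $1-2\sigma\lambda_k/\lambda_{k+1}$, where $\sigma$ is an auxiliary parameter. They must therefore show that $\{\lambda_k\}$ has a positive limit, which they do by an induction and a study of the series $\sum\ln(\lambda_{k+1}/\lambda_k)$. A second pass through the optimality conditions then identifies the weak cluster points. We know of no other proof of the theorem. The analyses of related methods with nonincreasing stepsizes in [7, 11] also use the ratio $\lambda_k/\lambda_{k+1}$ and the second pass. This suggests the following question.

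> **Question.** *Can convergence of the method be proved from a single inequality, without studying the limit of the stepsizes?*

We show that it can. We count the iterations at which the test in the stepsize rule fails and find that there are finitely many. From then on, the test itself is the estimate that the proof needs. The resulting inequality is applied at a solution to get descent, and at an arbitrary point of $C$ to identify cluster points.

The individual tools are known. Counting stepsize reductions is familiar from backtracking methods [10]. Adding the two proximal inequalities is the usual extragradient computation [11, 13]. Keeping the comparison point arbitrary is standard in gap estimates [9], and [1, Lemma 3.3] is also stated that way, although it is applied there only at solutions. The final steps are the arguments of Tan and Xu [15] and Opial [12], written out in full. Our contribution is the shorter route through these tools; the algorithms and theorems belong to [1].

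Section 2 contains one elementary lemma, and Section 3 proves the main theorem. Section 4 derives the strong convergence result [1, Theorem 4.1], and Section 5 specializes to variational inequalities. We do not treat [1, Theorem 3.2], which concerns a different, relaxed iteration with constant inertia.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$, and $N_C(y)=\{u:\langle u,v-y\rangle\le0\ \forall v\in C\}$ for the normal cone. The projection onto a nonempty closed convex set $D$ is $P_D$. Recall that bounded sequences in $\mathcal H$ have weakly convergent subsequences and that closed convex sets are weakly closed.

**Lemma 2.1** *Let $D\subset\mathcal H$ and $h:\mathcal H\to\mathbb R\cup\{+\infty\}$ be convex. If $z$ minimizes $h+\frac12\|\cdot-w\|^2$ over $D$ and $h(z)<\infty$, then*
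$$\langle w-z,v-z\rangle\le h(v)-h(z)\quad\forall v\in D.$$

*Proof* Comparing $z$ with $z+t(v-z)$ for $0<t<1$ and using convexity, we get
$$0\le t\,[h(v)-h(z)]-t\langle w-z,v-z\rangle+\tfrac{t^2}{2}\|v-z\|^2 .$$
Divide by $t$ and let $t\downarrow0$. □

## 3 The algorithm and its convergence

**Algorithm 3.1** ([1, Algorithm 3.1])

**Step 0.** Fix $\lambda_1>0$, $0<\mu_1<\mu_0<1/2$, $\theta\in[0,1)$, summable nonnegative sequences $\{\epsilon_k\}$, $\{\xi_k\}$, and $x^0,x^1\in C$. Start with $k=1$.

**Step 1.** Pick $\theta_k\in[0,\theta]$ with $\theta_k\|x^k-x^{k-1}\|\le\xi_k$, and put
$$w^k=x^k+\theta_k(x^k-x^{k-1}),\qquad y^k=\operatorname*{argmin}_{y\in C}\Big\{\lambda_kf(w^k,y)+\tfrac12\|y-w^k\|^2\Big\}.$$
Stop if $y^k=w^k$.

**Step 2.** Pick $g^k\in\partial_2f(w^k,y^k)$ with $w^k-\lambda_kg^k-y^k\in N_C(y^k)$, and put
$$
\begin{aligned}
T_k&=\{x\in\mathcal H:\langle w^k-\lambda_kg^k-y^k,\,x-y^k\rangle\le0\},\\
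z^k&=\operatorname*{argmin}_{y\in T_k}\Big\{\lambda_kf(y^k,y)+\tfrac12\|y-w^k\|^2\Big\},\\
\eta_k&=f(w^k,z^k)-f(w^k,y^k)-f(y^k,z^k),\\
\delta_k&=\|w^k-y^k\|^2+\|y^k-z^k\|^2,\\
\lambda_{k+1}&=\begin{cases}\mu_1\delta_k/\eta_k&\text{if }\lambda_k\eta_k>\mu_0\delta_k,\\(1+\epsilon_k)\lambda_k&\text{otherwise.}\end{cases}
\end{aligned}
$$

**Step 3.** Put $x^{k+1}=z^k$, increase $k$ by one and go to Step 1.

Only the notation differs from [1]. The parameter $\sigma\in(\mu_0,1/2)$ listed there does not enter the iteration.

The steps can be carried out for the usual reasons [2]. Each subproblem is proper, lower semicontinuous and strongly convex. The vector $g^k$ exists by the subdifferential sum rule, since $f(w^k,\cdot)$ is continuous on the interior of its domain. The definition of $N_C$ gives $C\subset T_k$. Finally, $f(w^k,y^k)$ and $f(y^k,z^k)$ are finite, so $f(w^k,z^k)$ and $\eta_k$ are finite by (C4).

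If $y^k=w^k$, Lemma 2.1 gives $f(w^k,v)\ge f(w^k,w^k)\ge0$ for all $v\in C$, so $w^k$ solves (1). From now on we assume (C1)–(C5) and consider runs that do not stop. The next two lemmas do not depend on how the points $w^k$ are produced.

**Lemma 3.1** *There is $k_0$ such that $\lambda_k\eta_k\le\mu_0\delta_k$ and $\lambda_k\ge\lambda_{k_0}>0$ for all $k\ge k_0$.*

*Proof* Let $c=\max\{c_1,c_2\}$, so that $\eta_k\le c\,\delta_k$ by (C4). Call $k$ a *cut* if $\lambda_k\eta_k>\mu_0\delta_k$. At a cut $\eta_k>0$, and
$$\frac{\mu_1}{c}\le\lambda_{k+1}=\mu_1\frac{\delta_k}{\eta_k}<\frac{\mu_1}{\mu_0}\lambda_k .$$
At any other index the stepsize is multiplied by $1+\epsilon_k$. Hence all stepsizes are positive, and if $k$ is the $m$-th cut, then
$$\frac{\mu_1}{c}\le\lambda_{k+1}\le\Big(\frac{\mu_1}{\mu_0}\Big)^{m}\Lambda,\qquad\text{where }\Lambda=\lambda_1\prod_{j\ge1}(1+\epsilon_j)<\infty. \tag{2}$$
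Since $\mu_1<\mu_0$, this bounds $m$. Take $k_0$ larger than every cut. □

Put $\kappa=1-2\mu_0>0$.

**Lemma 3.2** *For all $k\ge k_0$ and $v\in C$,*
$$\|z^k-v\|^2+\kappa\delta_k\le\|w^k-v\|^2+2\lambda_kf(y^k,v). \tag{3}$$
*Consequently:*

(i) *$\|z^k-p\|^2+\kappa\delta_k\le\|w^k-p\|^2$ for all $p\in\mathrm{Sol}(f,C)$ and $k\ge k_0$;*

(ii) *if $w^k\rightharpoonup q$ and $\delta_k\to0$ along a subsequence, then $q\in\mathrm{Sol}(f,C)$.*

*Proof* We drop the index $k$. Lemma 2.1 on $T\supset C$ gives the first line below. The second holds because $z\in T$ and $g\in\partial_2f(w,y)$.
$$
\begin{aligned}
\langle w-z,v-z\rangle&\le\lambda[f(y,v)-f(y,z)],\\
\langle w-y,z-y\rangle&\le\lambda\langle g,z-y\rangle\le\lambda[f(w,z)-f(w,y)].
\end{aligned}
$$
Add the two lines and use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$. The terms $\|w-z\|^2$ cancel, leaving
$$\|z-v\|^2-\|w-v\|^2+\delta\le2\lambda f(y,v)+2\lambda\eta .$$
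Since $\lambda\eta\le\mu_0\delta$ by Lemma 3.1, this proves (3).

(i) Take $v=p$ and note that $f(y^k,p)\le0$ by (C1).

(ii) Along the subsequence, $\{w^k\}$ is bounded, $z^k-w^k\to0$ and $y^k\rightharpoonup q$, so $q\in C$. For $v\in C$, (3) gives
$$2\lambda_kf(y^k,v)\ge\|z^k-v\|^2-\|w^k-v\|^2\to0 .$$
As $\lambda_k\ge\lambda_{k_0}>0$, condition (C2) yields $f(q,v)\ge\limsup f(y^k,v)\ge0$. □

**Theorem 3.1** ([1, Theorem 3.1]) *Under (C1)–(C5), Algorithm 3.1 either stops at a solution of (1) or generates a sequence $\{x^k\}$ that converges weakly to a solution of (1).*

*Proof* Let $p\in\mathrm{Sol}(f,C)$. By Lemma 3.2(i) and $\|w^k-x^k\|\le\xi_k$,
$$\|x^{k+1}-p\|\le\|w^k-p\|\le\|x^k-p\|+\xi_k\qquad(k\ge k_0).$$
Thus $\|x^k-p\|+\sum_{j\ge k}\xi_j$ is nonincreasing for $k\ge k_0$. It follows that $\|x^k-p\|$ converges and that $\|w^k-p\|$ has the same limit. Lemma 3.2(i) now gives $\delta_k\to0$. Since $w^k-x^k\to0$, Lemma 3.2(ii) shows that every weak cluster point of the bounded sequence $\{x^k\}$ is a solution.

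Let $q,q'$ be two such points. Then
$$2\langle x^k,q-q'\rangle=\|x^k-q'\|^2-\|x^k-q\|^2+\|q\|^2-\|q'\|^2$$
converges. Passing to the two subsequences gives $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q=q'$. Hence $x^k\rightharpoonup q$. □

**Remark 3.1** In [1, Lemma 3.2], finiteness of the number of cuts is deduced from the convergence of $\{\lambda_k\}$, and the proof of the theorem then uses the convergence rather than the finiteness. Proving finiteness directly removes the logarithmic series, the parameter $\sigma$, the ratios $\lambda_k/\lambda_{k+1}$ and the case distinction [1, (9)–(11)]. Reusing (3) removes the second derivation [1, (19)–(22)]. Estimating the inertial term by the triangle inequality removes the expansion [1, (15)–(16)].

**Remark 3.2** The count also gives more information about the stepsizes. By (2), there are at most $\max\{0,\ln(c\Lambda/\mu_1)/\ln(\mu_0/\mu_1)\}$ cuts. After the last one, $\{\lambda_k\}$ is nondecreasing and bounded by $\Lambda$, so its convergence comes for free.

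## 4 Strong convergence of the viscosity variant

**Algorithm 4.1** ([1, Algorithm 4.1]) Let $\varphi:\mathcal H\to\mathcal H$ be Lipschitz with constant $a\in[0,1)$. Let $\alpha_k>0$ satisfy $\alpha_k\to0$, $\sum\alpha_k=\infty$ and $\xi_k/\alpha_k\to0$. Run Algorithm 3.1 with the update in Step 3 replaced by
$$x^{k+1}=\alpha_k\varphi(w^k)+(1-\alpha_k)z^k .$$

Lemmas 3.1 and 3.2 apply unchanged. The two-case analysis of [1] can be avoided by keeping $\delta_k$ inside the error term of the recursion. This device is known from work on Halpern-type iterations, where the lemma of Saejung and Yotkaew [14] serves the same purpose. The last step below is the argument behind Xu's lemma [17].

**Theorem 4.1** ([1, Theorem 4.1]) *Under (C1)–(C5), Algorithm 4.1 either stops at a solution of (1) or generates a sequence $\{x^k\}$ that converges strongly to the unique point $p$ with $p=P_{\mathrm{Sol}(f,C)}\varphi(p)$.*

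*Proof* Write $S=\mathrm{Sol}(f,C)$. We first recall Minty's argument that
$$S=\{q\in C:f(y,q)\le0\ \ \forall y\in C\}.$$
The inclusion $\subset$ follows from (C1). Conversely, let $q$ lie in the right-hand set, let $v\in C$, and put $y_t=(1-t)q+tv$ for $0<t<1$. Convexity gives $0\le f(y_t,y_t)\le tf(y_t,v)$, and (C2) gives $f(q,v)\ge0$ as $t\downarrow0$.

By (C3), $S$ is therefore closed and convex, and the contraction $P_S\varphi$ has a unique fixed point $p$. With $u=\varphi(p)-p$, the characterization of the projection reads
$$\langle u,q-p\rangle\le0\quad\forall q\in S. \tag{4}$$

Put $r_k=\|x^k-p\|$ and $\gamma=1-a$. Consider only $k\ge k_0$ so large that $\xi_k\le\alpha_k\le1/2$. We have
$$x^{k+1}-p=\big[(1-\alpha_k)(z^k-p)+\alpha_k(\varphi(w^k)-\varphi(p))\big]+\alpha_ku. \tag{5}$$
Since $\|z^k-p\|\le\|w^k-p\|\le r_k+\xi_k$, this gives
$$r_{k+1}\le(1-\gamma\alpha_k)r_k+\alpha_k(1+\|u\|)\le\max\{r_k,(1+\|u\|)/\gamma\}.$$
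Hence $\{x^k\}$, $\{w^k\}$ and $\{z^k\}$ are bounded, and $\|w^k-p\|^2\le r_k^2+M\xi_k$ for some constant $M$.

Apply $\|s+t\|^2\le\|s\|^2+2\langle t,s+t\rangle$ to (5), then the convexity of $\|\cdot\|^2$ and Lemma 3.2(i):
$$
\begin{aligned}
r_{k+1}^2&\le(1-\alpha_k)\|z^k-p\|^2+\alpha_ka\|w^k-p\|^2+2\alpha_k\langle u,x^{k+1}-p\rangle\\
&\le(1-\gamma\alpha_k)r_k^2+\alpha_kb_k,
\end{aligned}
$$
where
$$b_k=2\langle u,x^{k+1}-p\rangle+M\frac{\xi_k}{\alpha_k}-\frac{\kappa\delta_k}{2\alpha_k}.$$

We claim that $\limsup b_k\le0$. Otherwise there is a subsequence along which $b_k\ge\beta>0$ and $w^k\rightharpoonup q$. The first two terms of $b_k$ are bounded, so $\delta_k=O(\alpha_k)\to0$ along it, and $q\in S$ by Lemma 3.2(ii). Along the same subsequence,
$$x^{k+1}-w^k=\alpha_k(\varphi(w^k)-z^k)+(z^k-w^k)\to0 .$$
Therefore $\beta\le2\langle u,q-p\rangle$, contradicting (4).

Given $\varepsilon>0$, we thus have $b_k\le\gamma\varepsilon$ for large $k$, and so
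$$r_{k+1}^2-\varepsilon\le(1-\gamma\alpha_k)(r_k^2-\varepsilon).$$
Since $\sum\alpha_k=\infty$, iterating gives $\limsup r_k^2\le\varepsilon$. Hence $x^k\to p$. □

## 5 Application to variational inequalities

Let $A:\mathcal H\to\mathcal H$ and $f(x,y)=\langle Ax,y-x\rangle$. Then (1) is the variational inequality for $A$ on $C$. In Algorithm 3.1 we have $g^k=Aw^k$ and
$$y^k=P_C(w^k-\lambda_kAw^k),\qquad z^k=P_{T_k}(w^k-\lambda_kAy^k),\qquad\eta_k=\langle Aw^k-Ay^k,z^k-y^k\rangle .$$

**Corollary 5.1** *Suppose that $A$ is pseudomonotone on $C$ and $L$-Lipschitz on $\mathcal H$, that $x\mapsto\langle Ax,y-x\rangle$ is weakly upper semicontinuous on $C$ for each $y\in C$, and that the variational inequality has a solution. Then Algorithm 3.1 either stops at a solution, or $\{x^k\}$ and $\{y^k\}$ converge weakly to the same solution.*

*Proof* Condition (C3) is clear. Condition (C4) holds because
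$$f(x,z)-f(x,y)-f(y,z)=\langle Ax-Ay,z-y\rangle\le\tfrac L2\big(\|x-y\|^2+\|y-z\|^2\big).$$
The other conditions are assumed. Apply Theorem 3.1, whose proof also shows that $y^k-x^k\to0$. □

The corresponding corollary in [1] is stated with Lipschitz continuity on $C$ only. We require it on $\mathcal H$, in keeping with (C4), because $w^k$ may lie outside $C$.
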